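\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\hmu}{\hat{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theom}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Effective Number of Parameters of a Kernel Density Estimate:
Finiteness and Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guglielmini, Volobouev and Trindade expressed the effective degrees of freedom
(EDoF) of a kernel density estimate as a double integral, for densities on a
compact interval. We evaluate this integral, with no restriction on the support.
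For every log-concave density on the line, every bandwidth, and the Gaussian or
several common compactly supported kernels, the EDoF equals an explicit integral
of the score function to within one degree of freedom. The error stays bounded
for many multimodal densities. For the Gaussian kernel and every log-concave
density in any dimension, we bound the EDoF on both sides by one polynomial, which
gives a necessary and sufficient condition for it to be finite. As consequences,
we find the bandwidths at which the plug-in EDoF is consistent under exponential
power tails, and show that the $n^{-1/6}$ bandwidth rule of those authors does not
extend to other tail exponents.
\end{abstract}

\section{Introduction}

The dimension of a parametric model is finite, and can be read off from its
definition. The corresponding quantity for a kernel density estimate (KDE) is its
\emph{effective degrees of freedom} (EDoF). It depends on the kernel, the bandwidth
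and the sampled density, and it need not be finite. Our purpose is to determine
when it is finite, and how large it is.

Let $X_1,\ldots,X_n$ be independent copies of a random vector $X$ with density $f$
on $\R^d$, and let $K(x,y)\ge0$ satisfy $\int K(x,y)dy=1$. The KDE and its mean are
\[
\hf(y)=\frac1n\sum_{i=1}^nK(X_i,y),\qquad f_K(y)=\E K(X,y).
\]
Mostly we take $K(x,y)=h^{-d}K((y-x)/h)$, with bandwidth $h$ and a density $K(u)$
of one of two kinds. Here $\gamma_t$ is the $N(0,tI)$ density, and $\Phi$ will
denote the standard normal distribution function.
\begin{itemize}
\item[K1:] {\it Gaussian}. $K=\gamma_1$, in any dimension.
\item[K2:] {\it Compact}. $d=1$, and $K$ vanishes outside $[-1,1]$ and has finite
total variation $\tau$ on $\R$.
\end{itemize}

Trace definitions of EDoF for linear smoothers go back at least to \citet{buja}.
Data-based versions for density estimation are due to \citet{loader} and
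\citet{mccloud}. \citet{gvt} introduced an oracle version $\nu$, the sum of squares
of the entries of a kernel sensitivity matrix. Their Theorem~1 states that, when
$f$ and $f_K$ are supported on compact intervals,
\begin{equation}\label{eq:gvt}
\nu=\iint\frac{K^2(x,y)}{f_K(y)}f(x)\,dy\,dx-1 .
\end{equation}
The convolution in the denominator makes \eqref{eq:gvt} hard to use. They evaluated
it in two cases: a histogram with $m$ bins has $\nu=m-1$, and a normal density of
variance $\sigma^2$ with the Gaussian kernel has $\nu=\sigma^2/h^2$.

The right side of \eqref{eq:gvt} is also the $\chi^2$ mutual information of the
channel $K$, and the strongest results we know of on its finiteness appear under
that name. For the Gaussian kernel, \citet{goldfeld} proved it finite if $X$ is
bounded or has subgaussian constant below $h/2$, and gave a subgaussian example in
which it is infinite. \citet{block} located the critical subgaussian constant at
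$h$. These are worst-case statements over a class of distributions. For a given
density of unbounded support they say nothing once $h$ is small, and they do not
give the size of $\nu$.

We replace \eqref{eq:gvt} by expressions that contain no convolution. The simplest
is the following. For every log-concave density on $\R$, the Gaussian kernel, and
every $h>0$,
\begin{equation}\label{eq:headline}
\left|\,\nu_h-\frac{1}{2\sqrt\pi\,h}\int_{\{f>0\}}
\exp\left\{-\frac{h^2}{4}\left(\frac{f'(x)}{f(x)}\right)^2\right\}dx\,\right|\le1 .
\end{equation}
Here and below, $|a-b|\le C$ means $b-C\le a\le b+C$, so that $a$ and $b$ are finite
or infinite together. For the normal density, the expression subtracted in
\eqref{eq:headline} is exactly $\sigma^2/h^2$.

Section~\ref{sec:oracle} contains the main results: a two-sided bound in all
dimensions, the inequality \eqref{eq:headline} and its analog for compact kernels,
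and an extension beyond log-concavity. Section~\ref{sec:emp} treats the plug-in
EDoF. Section~\ref{sec:conn} relates the results and methods to earlier work, and
Section~\ref{sec:exact} works out examples. Section~\ref{sec:amkld} answers a
question of \citet{gvt} on bandwidth selection. The longer proofs are in the
Appendix.

\section{Oracle Degrees of Freedom: Finiteness and Size}\label{sec:oracle}

Let $\{P_k\}$ and $\{Q_j\}$ be orthonormal bases of $L^2(f)$ and $L^2(f_K)$ with
$P_0=Q_0=1$. On compact intervals they can be orthogonal polynomials, as in
\citet{gvt}. The sensitivity matrix and the EDoF are defined by
\[
s_{jk}=\iint K(x,y)Q_j(y)P_k(x)f(x)\,dy\,dx,\qquad
\nu=\sum_{j,k\ge1}s_{jk}^2\in[0,\infty].
\]
Put $\theta=1+\nu$, $\mu_j(y)=\E K^j(X,y)$ and $r=\mu_2/\mu_1$, with $0/0=0$. A
subscript $h$ indicates the bandwidth. We first note that \eqref{eq:gvt} needs no
assumption on the supports. This is a classical fact about bivariate distributions
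\citep{lancaster,renyi}.

\begin{lemma}\label{lem:hs}
For every $f$, every $K$ and every choice of bases, $\theta=\int r(y)dy$.
\end{lemma}
\begin{proof}
Let $(X,Y)$ have density $f(x)K(x,y)$. As $s_{0k}=\delta_{0k}$ and
$s_{j0}=\delta_{j0}$, the number $\theta$ is the squared Hilbert--Schmidt norm of the
contraction $\psi\mapsto\E[\psi(X)\mid Y]$ from $L^2(f)$ to $L^2(f_K)$. This operator
has integral kernel $K(x,y)/f_K(y)$, and a kernel is determined by its integrals
over rectangles. An operator is Hilbert--Schmidt exactly when it has a
square-integrable kernel, and the two norms then agree.
\end{proof}

Write $V=-\log f$. If $V$ were affine, with $h\nabla V=p$, then $h^dr$ would equal
\[
\Psi(p)=\frac{\int K^2(u)e^{p\cdot u}du}{\int K(u)e^{p\cdot u}du}.
\]
This suggests comparing $\nu_h$ with the \emph{score integral}
\begin{equation}\label{eq:N}
N_h=h^{-d}\int_{\{f>0\}}\Psi\big(h\nabla V(x)\big)\,dx .
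\end{equation}
For the Gaussian kernel, $\Psi$ is the probability density
$G(p)=(4\pi)^{-d/2}e^{-|p|^2/4}$.

When $d\ge2$ the score integral can be finite while $\nu_h$ is infinite
(Section~\ref{sec:ridge}), so further terms are needed. Let $f$ be log-concave, with
$V$ taken lower semicontinuous. For $s>0$ define
\begin{equation}\label{eq:W}
x_s(y)=\arg\min_x\left\{V(x)+\frac{|y-x|^2}{2sh^2}\right\},\qquad
\mW_h(s)=h^{-d}\int_{\R^d}G\left(\frac{y-x_s(y)}{sh}\right)dy .
\end{equation}
If $V\in C^2(\R^d)$, the substitution $y=x+sh^2\nabla V(x)$ gives
\begin{equation}\label{eq:Wsmooth}
\mW_h(s)=h^{-d}\int G\big(h\nabla V(x)\big)\det\big(I+sh^2\nabla^2V(x)\big)\,dx .
\end{equation}
Definition \eqref{eq:W} also accounts for kinks of $V$ and for the boundary of the
support. It is still a polynomial in $s$, by the Steiner formula for convex
functions \citep{colesantihug}, which we use in the following form.

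\begin{lemma}[Steiner Formula]\label{lem:steiner}
We have $\mW_h(s)=\sum_{k=0}^d w_k(h)s^k$, where $w_k(h)\in[0,\infty]$,
$w_d(h)\le1$, and $w_0(h)$ is the score integral $N_h$ of the Gaussian kernel.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:steiner}.
\end{proof}

\begin{theom}[EDoF in Any Dimension]\label{the:multi}
Let $f$ be a log-concave density on $\R^d$, and let the kernel be Gaussian. For
every $h>0$,
\begin{equation}\label{eq:multi}
\max\left\{N_h,\ 7^{-d}\,\mW_h(1)\right\}\ \le\ 1+\nu_h\ \le\ \mW_h(4)\ \le\ 4^d\,\mW_h(1).
\end{equation}
In particular, $\nu_h<\infty$ if and only if $\mW_h(1)<\infty$.
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:multi}.
\end{proof}

Thus $1+\nu_h$ lies between the values of one polynomial at $s=0$ and $s=4$,
whatever the dimension. Whenever the constant term dominates, \eqref{eq:multi}
gives the exact leading behavior and a bound on the remainder. For a $N(m,\Sigma)$
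density, \eqref{eq:Wsmooth} is $\det(sI+\Sigma/h^2)$, and $1+\nu_h=\mW_h(1)$.

\begin{remark}
Factors exponential in $d$ are needed on both sides when $\theta_h$ is compared with
$\mW_h(1)$. Both quantities multiply over independent coordinates, so it is enough
to see that either can be the larger when $d=h=1$. For the uniform density on
$[0,L]$ with $L$ small, Jensen's inequality applied to $1/f_K$ gives
$\theta\le e^{L^2}$, whereas $\mW(1)=1+L/(2\sqrt\pi)$. For
$f\propto e^{-L|x|-x^2/2}$ with $L$ large, $\mW(1)\le1+e^{-L^2/4}$, whereas
$\nu\ge\mathrm{corr}^2(X,Y)\sim2/L^2$.
\end{remark}

On the line the score integral suffices. The constant can be improved, and other
kernels can be allowed.

\begin{theom}[EDoF to Within One]\label{the:line}
Let $f$ be a log-concave density on $\R$, and let $h>0$.
\begin{itemize}
\item[(i)] Under K1, $|\nu_h-N_h|\le1$.
\item[(ii)] Under K2, $N_h-1\le\nu_h\le N_h+\tau-1$.
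\end{itemize}
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:line}.
\end{proof}

The uniform, Epanechnikov, biweight and triangular kernels have $\tau=1$, $3/2$,
$15/8$ and $2$. Hence $|\nu_h-N_h|\le1$ for each of them. The uniform kernel attains
the upper bound in (ii).

Log-concavity can be dropped at the price of a larger constant.

\begin{theom}[Beyond Log-Concavity]\label{the:pieces}
Let $f$ be a density on $\R$.
\begin{itemize}
\item[(i)] Assume K2. Suppose that $m$ points cut $\R$ into open intervals on each of
which $f$ is either zero, or positive with $\log f$ concave or convex. Then
$|1+\nu_h-N_h|\le(2m+1)\tau$ for every $h>0$.
\item[(ii)] Assume K1. Suppose that the support of $f$ is an interval, cut into pieces
at finitely many interior points near which $f$ is bounded away from zero. Suppose
that on each piece either $\log f$ is concave, or the piece is bounded and $\log f$
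is Lipschitz. Then there are $C<\infty$ and $h_0>0$ such that $|\nu_h-N_h|\le C$ for
all $h\le h_0$.
\end{itemize}
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:pieces}.
\end{proof}

\section{Empirical Degrees of Freedom: Bias and Consistency}\label{sec:emp}

The plug-in EDoF is $\hnu=\int\hr(y)dy-1$, where $\hr=\hmu_2/\hmu_1$ and
$\hmu_j(y)=n^{-1}\sum_iK^j(X_i,y)$. \citet{gvt} studied it at fixed $h$, and observed
a negative bias in simulations. Theorem~\ref{the:line} allows us to let $h\to0$. We
do so under the following tail condition, which the standard normal density
satisfies with $\alpha=2$.
\begin{itemize}
\item[T:] The function $V\in C^2(\R)$ is convex, $V''$ grows at most polynomially, and
$V'(x)\sim\sgn(x)|x|^{\alpha-1}$ as $|x|\to\infty$, for some $\alpha>1$.
\end{itemize}
Set $\beta=\alpha/(\alpha-1)$, $\lambda_h=h^{-1/(\alpha-1)}$, and
\[
g(u)=G(|u|^{\alpha-1}),\qquad
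c_\alpha=\int_\R g(u)du=\frac{2^{1/(\alpha-1)}}{\sqrt\pi}\,
\Gamma\left(\frac{2\alpha-1}{2\alpha-2}\right).
\]
The next lemma shows that the degrees of freedom are located at distances of order
$\lambda_h$ from the origin, with profile $g$.

\begin{lemma}\label{lem:profile}
Assume K1 and T. There is $C$ such that $f\le Cf_K$ for all $h\le1$. As $h\to0$, for
$u\ne0$ and $t>0$,
\begin{equation}\label{eq:ratio}
\frac{(f*\gamma_{th^2})(\lambda_hu)}{f(\lambda_hu)}\longrightarrow
\exp\left\{\tfrac12t|u|^{2\alpha-2}\right\}.
\end{equation}
Moreover $h\,r_h(\lambda_hu)\to g(u)$ for $u\ne0$ and in $L^1(du)$, and
$\nu_h\sim c_\alpha h^{-\beta}$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:profile}.
\end{proof}

\begin{theom}\label{the:emp}
(i) For every bounded kernel, every $f$ and every $n$, we have $\E\hr(y)\le r(y)$ for
all $y$. Hence $\E\hnu\le\nu$.

(ii) Assume K1 and T. If $h=h_n\to0$ and
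$(\alpha\log n)^{1/\alpha}/\lambda_h\to b\in[0,\infty]$, then
\[
\frac{\hnu_h}{\nu_h}\longrightarrow\frac1{c_\alpha}\int_{-b}^bg(u)\,du
\quad\text{in probability}.
\]
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:emp}.
\end{proof}

For vanishing bandwidths, therefore, $\hnu_h/\nu_h\to1$ if and only if
$h(\log n)^{1-1/\alpha}\to\infty$. For standard normal data with
$h\sqrt{\log n}\to c$, the limit is $2\Phi(c)-1$. At $h\asymp n^{-1/5}$, or any other
negative power of $n$, the ratio tends to zero: almost all of the oracle degrees of
freedom lie beyond the range of the sample.

\section{Connections With Information Theory and Convex Geometry}\label{sec:conn}

For the Gaussian kernel and fixed $h$, \citet{goldfeld} proved that
$n\,\E\,\mathrm{KL}(\hf\|f_K)$ is bounded in $n$ when the right side of
\eqref{eq:gvt} is finite, and diverges otherwise. Theorem~\ref{the:multi} decides
this dichotomy for all log-concave densities: the parametric rate holds exactly when
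$\mW_h(1)<\infty$. The number $\theta$ is also the trace of the Gibbs sampler that
alternates between $X$ and $Y$ \citep{qin}, so the same condition says when that
operator is trace class.

\citet{klartag} studied the conditional expectation operator of Lemma~\ref{lem:hs}
along the heat flow, and related it to the Laplacian of a log-concave measure. Up to
sign, that Laplacian is unitarily equivalent to
$-\Delta+|\nabla V|^2/4-\Delta V/2$. If the last term is dropped, the classical
phase-space approximation to its heat trace at time $h^2$ is $N_h$. Our results can
thus be read as Weyl laws for the sensitivity matrix that hold at every bandwidth and
need no smoothness. The use of Jensen's inequality in the time variable, in
Lemma~\ref{lem:heat}(c), is modeled on the heat trace bound of \citet{symanzik}.

The coefficients $w_k(h)$ are integrals against Hessian measures. They are
functional intrinsic volumes of the kind studied by \citet{clm}, with a Gaussian
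weight in place of one of bounded support. If $f$ is uniform on a convex body $A$ with
intrinsic volumes $v_k(A)$, the identity
$\int e^{-\pi\,\mathrm{dist}(y,A)^2}dy=\sum_kv_k(A)$ of \citet{hadwiger} gives
\[
\mW_h(s)=\sum_{k=0}^d\frac{v_k(A)}{(2\sqrt\pi\,h)^k}\,s^{d-k}.
\]
This is a rescaled Wills functional. \citet{mourtada} showed that the Wills
functional governs a different quantity, the minimax regret in Gaussian universal
coding.

Finally, the proof of Theorem~\ref{the:multi} compares posterior means with
posterior modes. \citet{darbon} made such comparisons using viscous Hamilton--Jacobi
equations. Lemma~\ref{lem:heat}(b) is a variant of their estimates, and of the
inequality $f(\E X)\ge e^{-d}\max f$ of \citet{fradelizi}. The additional step here
is a change of variables whose Jacobian absorbs the error in that inequality.

\section{Explicit Calculations: Beyond the All-Gaussian Case}\label{sec:exact}

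The kernel in this section is Gaussian unless stated otherwise.

\subsection{Exponential power densities}
For $f\propto e^{-|x|^\alpha/\alpha}$ on $\R$ with $\alpha>1$, Theorem~\ref{the:line}
gives
\[
|\nu_h-c_\alpha h^{-\alpha/(\alpha-1)}|\le1\qquad\text{for all }h>0 .
\]
More generally, let $V(x)=\|x\|^\alpha+\text{const}$, for any norm on $\R^d$. A
subgradient $p$ at $x$ satisfies $|p||x|\ge\|x\|^\alpha$. Hence
$|x+p|\le C|p|^{1/(\alpha-1)}+|p|$, and $\mW_1(1)<\infty$. Rescaling $x$ and $y$ by
$\lambda_h$ in \eqref{eq:W} shows that $\mW_h(s)=h^{-d\beta}\mW_1(sh^\beta)$. By
Theorem~\ref{the:multi}, as $h\to0$,
\[
\nu_h=h^{-d\beta}\int G(\nabla V(x))\,dx+O\big(h^{-(d-1)\beta}\big).
\]

\subsection{Normal mixtures}
Let $f$ be a finite normal mixture on $\R$. Let $\sigma^2$ be the largest component
variance, and let $m_-\le m_+$ be the extreme means among components with that
variance. In each tail one component dominates the others exponentially. Thus
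$V''\to\sigma^{-2}$ at $\pm\infty$, and Theorem~\ref{the:pieces}(ii) applies. For the
same reason $V'$ is exponentially close in the tails to
$\ell(x)=\{(x-m_+)_+-(m_--x)_+\}/\sigma^2$, so that
$\int|V'^2-\ell^2|<\infty$. Replacing $V'$ by $\ell$ therefore changes $N_h$ by
$O(h)$. As $h\to0$ we obtain
\[
\nu_h=\frac{\sigma^2}{h^2}+\frac{m_+-m_-}{2\sqrt\pi\,h}+O(1).
\]
The mixing weights affect only the bounded term.

\subsection{The boundary of finiteness}
By Theorem~\ref{the:line}, the exponential, Laplace and logistic densities have
$\nu_h=\infty$ for every $h$. A log-concave density with
$|V'(x)|\sim c\sqrt{\log|x|}$ has a critical bandwidth: $\nu_h$ is finite for $h>2/c$
and infinite for $h<2/c$.

The kernel matters as well. As $|p|\to\infty$, Watson's lemma gives
$\Psi(p)\sim3/|p|$ for the Epanechnikov kernel and $\Psi(p)\sim45/p^2$ for the
biweight. For normal data of variance $\sigma^2$, the former therefore has
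$\nu_h=\infty$ at every bandwidth, while for the latter $\nu_h$ is within one of the
finite number $\sigma^2h^{-2}\int\Psi$.

\subsection{A ridge in two dimensions}\label{sec:ridge}
The finiteness criterion of Theorem~\ref{the:multi} cannot be replaced by
$N_h<\infty$. Put $c(u)=1/(1-u^2)$ and, up to an additive constant,
\[
V(x_1,x_2)=\max_{|u|<1}\left\{ux_1+c(u)|x_2|-c(u)^2\right\}.
\]
This is finite and convex, and taking $u=\pm1/2$ shows that $e^{-V}$ is integrable.
At a point of differentiability with $x_1x_2\ne0$, a maximizer $u$ and $c=c(u)$
satisfy $ux_1\ge0$, $|\nabla V|\ge c$ and $x_1=2uc^2(2c-|x_2|)$. Hence $|x_2|\le2c$
and $|x_1|\le4c^3$. So $|\nabla V(x)|\ge(|x|/6)^{1/3}$, and $N_h<\infty$ for all $h$.

On the other hand, $V$ is even in $x_2$ and $1$-Lipschitz on the axis $x_2=0$. The
map $y\mapsto y-x_s(y)$ is therefore bounded on that axis and, being Lipschitz, on a
strip around it. Thus $\mW_h(1)=\infty$, and $\nu_h=\infty$ for all $h$.

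\section{The AMKLD Bandwidth: Dependence on the Tails}\label{sec:amkld}

\citet{gvt} approximated the mean Kullback--Leibler divergence of the KDE by a
criterion they call AMKLD. With the bias term kept in exact form, as in their
Theorem~3, it is
\[
\mathrm{AMKLD}_n(h)=\mathrm{KL}(f\|f_K)
+\frac12\int f(y)\,\E\left(\frac{\hf(y)}{f_K(y)}-1\right)^2dy .
\]
For the standard normal density they found the minimizer $3^{-1/12}n^{-1/6}$, to first
order, and asked whether this extends to other densities. The exponent turns out to
depend on the tails.

\begin{theom}\label{the:amkld}
Assume K1 and T, and let $I_2=\int(f'')^2/f$. Any bandwidths $h_n$ with
$\mathrm{AMKLD}_n(h_n)\sim\inf_{h>0}\mathrm{AMKLD}_n(h)$ satisfy
\[
h_n\sim\left(\frac{3^{-1/(2\alpha-2)}\,\beta\,c_\alpha}{I_2\,n}\right)^{\frac{\alpha-1}{5\alpha-4}} .
\]
\end{theom}
\begin{proof}
Given in Appendix~\ref{app:amkld}.
\end{proof}

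For the standard normal, $\beta=I_2=2$ and $c_2=1$, which recovers their rule. As
$\alpha$ ranges over $(1,\infty)$ the exponent takes every value in $(0,1/5)$, and it
equals $1/6$ only at $\alpha=2$.

\section{Discussion}

For log-concave densities, the double integral \eqref{eq:gvt} can be replaced by the
score integral on the line and by the polynomial $\mW_h$ in general. These
expressions show that the oracle EDoF of a density with unbounded support is
determined mainly by its tails. This is why the plug-in EDoF can be of smaller order
than its target, and why the AMKLD bandwidth depends on the tail exponent.
Theorem~\ref{the:amkld} concerns that criterion only. We make no claim about the exact
Kullback--Leibler risk, whose own sensitivity to tails was shown by \citet{hall}.

Some restriction on the kernel is necessary. If $K$ and $f$ are both the standard
exponential density and $h=1$, then $r(y)=(1-e^{-y})/y$ for $y>0$, so $\nu=\infty$,
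while $\Psi(1)=0$ and $N_1=0$. We have not optimized the constants in
Theorems~\ref{the:multi} and \ref{the:line}(i). We do not know whether
$1+\nu_h\ge\mW_h(s)$ holds for some $s>0$ that is independent of $f$ and $d$.

\appendix
\section{Appendix}

Replacing $X$ by $X/h$ and the bandwidth by $1$ leaves $\nu_h$, $N_h$ and $\mW_h$
unchanged. We therefore take $h=1$ and drop the subscript, up to and including the
proof of Theorem~\ref{the:pieces}(i). Throughout, $Z$ is a standard normal vector.

\subsection{Proof of Lemma \ref{lem:steiner}}\label{app:steiner}
We use two facts from \citet{moreau}. First, for each $s>0$, every $y$ has a unique
representation $y=x+sp$ with $p\in\partial V(x)$, and in it $x=x_s(y)$. Second, for
$s=1$ the resulting maps $x(y)$ and $p(y)=y-x(y)$ are $1$-Lipschitz gradients of
convex functions.

It follows that $y\mapsto x(y)+sp(y)$ is a Lipschitz bijection of $\R^d$, and that at
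almost every $y$ the matrix $Dp$ is symmetric with eigenvalues $\kappa_i\in[0,1]$.
The area formula \citep[\S3.3]{evans} states that
$\int\psi\,|\det DT|\,dy=\int\sum_{y\in T^{-1}(v)}\psi(y)\,dv$ for Lipschitz $T$ and
$\psi\ge0$. It gives
\[
\mW(s)=\int G(p(y))\prod_{i=1}^d(1-\kappa_i+s\kappa_i)\,dy ,
\]
a polynomial with coefficients in $[0,\infty]$. The constant term is
$\int G(p(y))\det Dx\,dy$. Almost every $x$ with $f(x)>0$ has the single preimage
$x+\nabla V(x)$, and points with $f(x)=0$ have none, so this term equals $N$. The top
coefficient is $\int G(p(y))\det Dp\,dy$. The preimages of $p$ correspond to the
subgradients at $p$ of the convex conjugate $V^*$, and almost every $p$ has at most
one. So this coefficient is at most $\int G=1$. \qed

\subsection{Proof of Theorem \ref{the:multi}}\label{app:multi}
For $t>0$ and $y\in\R^d$ put
\[
U_t=-\log(f*\gamma_t),\qquad q=q_t(y)=\nabla U_t(y),\qquad
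H=H_t(y)=\nabla^2U_t(y),\qquad z=y-tq .
\]

\begin{lemma}\label{lem:heat}
Let $f$ be log-concave and the kernel Gaussian. Then:
\begin{itemize}
\item[(a)] $0\preceq H\preceq I/t$;
\item[(b)] $V(a)\ge V(z)+q\cdot(a-z)-t\tr H$ for every $a\in\R^d$;
\item[(c)] $\displaystyle G(q_{1/2}(y))\le r(y)\le
2\int_{1/2}^1G(q_t(y))\,e^{\tr H_t(y)/4}\,dt$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi$ be the density proportional to $f(x)\gamma_t(y-x)$. Differentiation under
the integral shows that $\pi$ has mean $z$ and covariance $tI-t^2H$. Also $U_t$ is
convex, because convolution preserves log-concavity \citep{prekopa}. This proves (a).

For (b), let $D(x)=V(x)-q\cdot x$, so that
$\pi(x)\propto\exp\{-D(x)-|x-z|^2/(2t)\}$. The function $D$ is $\pi$-integrable, since
it has an affine minorant and $De^{-D}\le1$. We may assume $D(a)<\infty$. In the
normalizing integral of $\pi$, substitute $x_\epsilon=x+\epsilon(a-x)$ with
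$0<\epsilon<1$, and use $D(x_\epsilon)\le(1-\epsilon)D(x)+\epsilon D(a)$. This gives
\[
1\ge(1-\epsilon)^d\,\E_\pi\exp\left\{\epsilon\big(D(X)-D(a)\big)
-\frac{|X_\epsilon-z|^2-|X-z|^2}{2t}\right\}.
\]
Take logarithms, apply Jensen's inequality, divide by $\epsilon$, and let
$\epsilon\to0$:
\[
0\ge-d+\E_\pi D(X)-D(a)+t^{-1}\E_\pi|X-z|^2=\E_\pi D(X)-D(a)-t\tr H .
\]
Since $\E_\pi D(X)\ge D(z)$, this proves (b).

For (c), the identity $\gamma_1^2=(4\pi)^{-d/2}\gamma_{1/2}$ gives
$r=(4\pi)^{-d/2}\exp(U_1-U_{1/2})$. By convexity of $U_{1/2}$,
\[
e^{-U_1(y)}=\E\,e^{-U_{1/2}(y+Z/\sqrt2)}\le e^{-U_{1/2}(y)+|q_{1/2}(y)|^2/4},
\]
which is the lower bound. The heat equation reads
$\partial_tU_t=(\tr H_t-|q_t|^2)/2$. So $U_1-U_{1/2}$ is the average of
$(\tr H_t-|q_t|^2)/4$ over $t\in[1/2,1]$, and Jensen's inequality gives the upper
bound.
\end{proof}

\paragraph{A change of variables.}
Fix $s>0$ and $\sigma\ge t$. The map $T(y)=z+\sigma q=y+(\sigma-t)q_t(y)$ is the
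gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^d$.
Write $T(y)=x+sp$ with $p\in\partial V(x)$, so that $p$ is now a function of $y$. Then
\begin{equation}\label{eq:cov}
\mW(s)=\int G(p)\det\big(I+(\sigma-t)H\big)\,dy .
\end{equation}
Adding $V(z)\ge V(x)+p\cdot(z-x)$ to Lemma~\ref{lem:heat}(b) with $a=x$ gives
$(p-q)\cdot(z-x)\le t\tr H$. Now $z-x=sp-\sigma q$, and
\[
2(p-q)\cdot(sp-\sigma q)=(s+\sigma)|p-q|^2+(s-\sigma)(|p|^2-|q|^2).
\]
Therefore
\begin{equation}\label{eq:key}
(s-\sigma)(|p|^2-|q|^2)\le2t\tr H .
\end{equation}

\paragraph{Upper bounds.}
Let $t\in[1/2,1]$, $\sigma=3$ and $s=4$. By \eqref{eq:key},
$G(p)\ge G(q)e^{-t\tr H/2}$. We also have
\[
1+(3-t)\kappa\ge e^{(1/4+t/2)\kappa}\qquad\text{for }0\le\kappa\le1/t .
\]
Indeed, by convexity it is enough to check the endpoints, and at $\kappa=1/t$ the left
side is $3/t\ge3$ while the right side is at most $e$. Applying this to the eigenvalues
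of $H$ in \eqref{eq:cov} yields
\[
\mW(4)\ge\int G(q_t)\,e^{\tr H_t/4}dy .
\]
Average over $t$ and use Lemmas~\ref{lem:hs} and \ref{lem:heat}(c) to get
$\theta\le\mW(4)$. Lemma~\ref{lem:steiner} gives $\mW(4)\le4^d\mW(1)$.

\paragraph{Lower bounds.}
Let $t=1/2$, $\sigma=2$ and $s=1$. Now \eqref{eq:key} gives
$|q|^2-|p|^2\le\tr H\le2d$, so $G(p)\le e^{d/2}G(q)$. The determinant in
\eqref{eq:cov} is at most $4^d$. By Lemma~\ref{lem:heat}(c),
\[
\mW(1)\le(4\sqrt e)^d\int G(q_{1/2})\,dy\le7^d\theta .
\]

The remaining bound holds under K2 as well as K1. If $f(x)>0$ and $p=\nabla V(x)$
exists, convexity gives
\[
f_K(x+u)=\int K(v)f(x+u-v)\,dv\le f(x)\,e^{-p\cdot u}\int K(v)e^{p\cdot v}dv .
\]
Consequently
\begin{equation}\label{eq:lower}
\theta=\iint\frac{K^2(u)f(x)}{f_K(x+u)}\,du\,dx\ge\int_{\{f>0\}}\Psi(\nabla V(x))\,dx=N .
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{the:line}}\label{app:line}
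Both lower bounds are \eqref{eq:lower}. For the upper bounds we may assume
$N<\infty$.

\paragraph{Part (i).}
As $N<\infty$, the derivative $V'$ is unbounded on any half-line in the support. So
$V^*(p)=\max_x\{px-V(x)\}$ is finite for all $p$. Let $\xi(p)$ be a maximizer; then
$\xi=(V^*)'$ almost everywhere.

Fix $t\in[1/2,1]$. Convolving the inequality $f(x)\le e^{V^*(p)-px}$ with $\gamma_t$
shows that
\[
\delta(p):=V^*(p)+tp^2/2-U_t^*(p)\ge0 .
\]
In particular $U_t^*$ is finite, so $q_t$ maps onto $\R$. Being nondecreasing and real
analytic, $q_t$ is a bijection, and its inverse is $\eta=(U_t^*)'$. Put
$z(p)=\eta(p)-tp$. The function $\delta$ is locally Lipschitz, and $\delta'=\xi-z$
almost everywhere.

We claim that $|\delta'|\le\sqrt t/2$ almost everywhere on $\{\delta>2.7\}$. Let
$F(x)=\exp\{px-V(x)-V^*(p)\}$. Completing the square gives
$(F*\gamma_t)(z(p))=e^{-\delta(p)}$. We have $F(\xi(p))=1$, and
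Lemma~\ref{lem:heat}(a,b) with $y=\eta(p)$ and $a=\xi(p)$ gives $F(z(p))\ge e^{-1}$. By
log-concavity, $F\ge e^{-1}$ between these two points. If they are at least
$\sqrt t/2$ apart, then
\[
e^{-\delta(p)}\ge e^{-1}\{\Phi(1/2)-1/2\}>e^{-2.7}.
\]
This proves the claim. Hence $\delta=\delta_1+\delta_2$, where
$\delta_1=\min(\delta,2.7)$ takes values in $[0,2.7]$, and $|\delta_2'|\le1/2$ almost
everywhere.

Let $J(t)=\int G(q_t)dy$. Since $G(p)=\int_{|p|}^\infty|G'(u)|du$, Tonelli's theorem
gives
\[
J(t)=\int_0^\infty|G'(u)|\{\eta(u)-\eta(-u)\}du,\qquad
N=\int_0^\infty|G'(u)|\{\xi(u)-\xi(-u)\}du .
\]
Subtract, and use $\eta(p)-\xi(p)=tp-\delta'(p)$ and $-\int pG'(p)dp=1$. The term
containing $\delta_1$ can be integrated by parts, because $\delta_1$ is bounded. We
obtain
\begin{align*}
J(t)-N-t&=\lim_{R\to\infty}\int_{-R}^RG'\delta'
=-\int G''\delta_1+\int G'\delta_2'\\
&\le2.7\int_{-\sqrt2}^{\sqrt2}|G''|+\frac12\int|G'|
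=\frac{2.7}{\sqrt{2\pi e}}+\frac1{2\sqrt\pi}<0.94 .
\end{align*}
For $0\le H\le1/t$, convexity gives $e^{H/4}\le1+t(e^{1/(4t)}-1)H$. Also
$\int G(q_t)H_t\,dy=\int G=1$. Lemma~\ref{lem:heat}(c) now yields
\[
\theta\le2\int_{1/2}^1\left\{J(t)+t\big(e^{1/(4t)}-1\big)\right\}dt
\le N+0.94+2\int_{1/2}^1te^{1/(4t)}dt .
\]
The last integrand is convex, so the last term is at most
$\frac14e^{1/2}+\frac12e^{1/4}<1.06$. Thus $\theta\le N+2$.

\paragraph{Part (ii).}
Write $K=K_1-K_2$, where each $K_i$ is nondecreasing from $0$ to $\tau/2$. Let $A_i(p)$
be the mean of $K_i$ under the density proportional to $K(u)e^{pu}$. Then $A_i$ is
nondecreasing and $\Psi=A_1-A_2\ge0$. Set $A_i(-\infty)=0$ and $A_i(+\infty)=\tau/2$.
Take $V'$ to be the right derivative, extended by $-\infty$ to the left of the support
and by $+\infty$ to its right. The functions $a_i=A_i\circ V'$ are nondecreasing with
values in $[0,\tau/2]$, and $N=\int(a_1-a_2)$.

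If $f_K(y)>0$, then $r(y)=m_1(y)-m_2(y)$, where $m_i(y)$ is the mean of $K_i$ under the
density proportional to $K(u)f(y-u)$. For almost every such $y$,
\begin{equation}\label{eq:mlr}
a_i(y-1)\le m_i(y)\le a_i(y+1).
\end{equation}
To see this, let $p=V'(y+1)$. The value $-\infty$ is excluded by $f_K(y)>0$, and for
$p=+\infty$ the upper bound is trivial. For finite $p$, the function $f(x)e^{px}$ is
nondecreasing on $[y-1,y+1]$. The likelihood ratio $f(y-u)e^{-pu}$ is then
nonincreasing on $[-1,1]$, and Chebyshev's association inequality gives
$m_i(y)\le A_i(p)$. The lower bound is symmetric.

It follows that, for almost every $y$,
\begin{equation}\label{eq:shift}
r(y)\le\{a_1(y)-a_2(y)\}+\{a_1(y+1)-a_1(y)\}+\{a_2(y)-a_2(y-1)\}.
\end{equation}
This includes points with $f_K(y)=0$, since all three terms are nonnegative. The first
term integrates to $N$, and each of the others to at most $\tau/2$. Thus
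$\theta\le N+\tau$. \qed

\subsection{Proof of Theorem \ref{the:pieces}}\label{app:pieces}
\paragraph{Part (i).}
Both $r$ and $\Psi(V')1_{\{f>0\}}$ take values in $[0,\tau/2]$. The points within
distance $1$ of a cut have measure at most $2m$, so they contribute at most $m\tau$ to
the difference of the integrals.

For any other $y$, the interval $[y-1,y+1]$ lies in one piece. If $f=0$ there, both
functions vanish. If $\log f$ is concave, \eqref{eq:mlr} holds by the same proof. It
gives \eqref{eq:shift}, and also
\[
a_1(y)-a_2(y)\le r(y)+\{a_1(y)-a_1(y-1)\}+\{a_2(y+1)-a_2(y)\}.
\]
So the integrals of the two functions over these $y$ differ by at most $\tau$. If
$\log f$ is convex, the $a_i$ are nonincreasing on the piece, and the same holds with
$y-1$ and $y+1$ exchanged. There are $m+1$ pieces, for a total of $(2m+1)\tau$.

\paragraph{Part (ii).}
We now keep $h$ explicit. Let $f_i$ be the restriction of $f$ to the piece $I_i$, and
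let $r_i$ be the function $r$ formed from $f_i$; normalization does not affect it. Then
$r=\sum_i\omega_ir_i$, where $\omega_i=(f_i*\gamma_{h^2})/f_K$. Hence
\[
0\le\sum_ir_i-r=\sum_i(1-\omega_i)r_i .
\]
We show that the right side has bounded integral. As $r_i(y)$ is a weighted average of
$\gamma_{h^2}(y-x)$ over $x\in I_i$, we have $r_i\le1/h$ and
$\int_{\R\setminus I_i}r_i\le1$. The density $f$ is bounded, because each $f_i$ is. Let
$c$ be an endpoint of $I_i$ that is a cut, let $y\in I_i$, and put $u=|y-c|/h$. The
pieces beyond $c$ contribute at most $\|f\|_\infty\Phi(-u)$ to $f_K(y)$. For small $h$
we have $f\ge\epsilon$ within distance $2h$ of $c$, for a fixed $\epsilon>0$, and so
$f_K(y)\ge\epsilon\{\Phi(u)-\Phi(u-2)\}$. There are at most two such endpoints, whence
\[
\int_{I_i}(1-\omega_i)r_i\,dy\le\frac{2\|f\|_\infty}{\epsilon}
\int_0^\infty\frac{\Phi(-u)}{\Phi(u)-\Phi(u-2)}\,du<\infty .
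\]

Since $N_h$ is additive over the pieces, it remains to treat a single piece. A
log-concave piece is covered by Theorem~\ref{the:line}(i). Suppose that $I_i$ is
bounded and $\log f$ is Lipschitz on it, and let $y\in I_i$ be at distance $uh$ from its
boundary. For $t\in\{1/2,1\}$ and small $h$, the ratio $(f_i*\gamma_{th^2})(y)/f(y)$ is
bounded away from zero and equals $1+O(h+\Phi(-u))$, uniformly in $y$. So
$hr_i(y)=G(0)+O(h+\Phi(-u))$, while $G(hV'(y))=G(0)+O(h^2)$. Dividing by $h$ and
integrating over $I_i$ leaves a difference of order one. \qed

\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}
If $y$ is at distance at least $1$ from a fixed mode, then $f\ge f(y)$ on a unit
interval with endpoint $y$. So $f_K(y)\ge\{\Phi(1)-1/2\}f(y)$ for $h\le1$. For the
remaining $y$, the bound $f\le Cf_K$ follows from positivity and continuity.

Let $y=\lambda_hu$ with $u\ne0$, and $p=\sgn(u)|u|^{\alpha-1}$. By T, $hV'(y+hv)\to p$
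locally uniformly in $v$, so $f(y+hv)/f(y)\to e^{-pv}$. By convexity this ratio is at
most $e^{-hV'(y)v}$. Dominated convergence gives \eqref{eq:ratio}, and the cases $t=1/2$
and $t=1$ give $hr_h(\lambda_hu)\to g(u)$.

Next, $h^\beta N_h=\int G(hV'(\lambda_hu))du\to c_\alpha$, because for small $h$ the
integrand is at most $G(|u|^{\alpha-1}/2)$ on $|u|\ge1$. By Theorem~\ref{the:line}(i),
\[
\int hr_h(\lambda_hu)\,du=h^\beta\theta_h\longrightarrow c_\alpha=\int g .
\]
Scheff\'e's lemma gives the convergence in $L^1$. \qed

\subsection{Proof of Theorem \ref{the:emp}}\label{app:emp}
\paragraph{Part (i).}
Fix $y$, and put $\zeta_i=K(X_i,y)$ and $S=\sum_i\zeta_i$. If $\mu_1(y)=0$ there is
nothing to prove. Otherwise let $\E^*$ denote expectation under the size-biased law of
$\zeta=\zeta_1$, so that $\E^*\zeta=r(y)$. The function
$\psi(v)=n\,\E(v+\zeta_2+\cdots+\zeta_n)^{-1}$ is decreasing on $(0,\infty)$. By
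symmetry, $\mu_1\E^*\psi(\zeta)=P(S>0)\le1$. Chebyshev's association inequality gives
\[
\E\hr(y)=n\,\E\frac{\zeta_1^2}{S}=\mu_1\E^*[\zeta\psi(\zeta)]
\le\mu_1\,\E^*\zeta\;\E^*\psi(\zeta)\le r(y).
\]

\paragraph{Part (ii).}
Let $\hat g(u)=h\,\hr(\lambda_hu)$, so that $h^\beta(1+\hnu_h)=\int\hat g$. By
Lemma~\ref{lem:profile}, we must show that $\int\hat g\to\int_{-b}^bg$ in probability.
Put $M_n=(\alpha\log n)^{1/\alpha}$ and $L_n=\max_i|X_i|$. Since
$\hr(y)\le\max_i\gamma_{h^2}(y-X_i)$, we have $\hat g\le1$ and
$\int_{|y|>L_n}\hr\le1$.

Let $0<|u|<b$ and $y=\lambda_hu$. By \eqref{eq:ratio}, for $j=1,2$,
\[
\frac{\mathrm{Var}\,\hmu_j(y)}{\mu_j^2(y)}\le\frac{h^{-j}}{n\mu_j(y)}
=O\left(\frac1{nhf(y)}\right).
\]
Now $|y|/M_n\to|u|/b<1$ and $V(x)\sim|x|^\alpha/\alpha$, so $f(y)\ge n^{-1+\epsilon}$
eventually, for some $\epsilon>0$. Also $b>0$ implies $1/h=O(M_n^{\alpha-1})$. The
relative variances therefore vanish, and $\hat g(u)\to g(u)$ in probability. By bounded
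convergence, $\E\int_{-B}^B|\hat g-g|\to0$ for every finite $B\le b$.

It remains to treat the tails. For each $\epsilon>0$, the union bound gives
$P(L_n>(1+\epsilon)M_n)\to0$. If $b<\infty$, then
\[
\int_{|u|>b}\hat g\le2(L_n/\lambda_h-b)_++h^\beta\longrightarrow0
\quad\text{in probability}.
\]
If $b=\infty$, part (i) and Lemma~\ref{lem:profile} give
$\limsup_n\E\int_{|u|>B}\hat g\le\int_{|u|>B}g$, which tends to zero as
$B\to\infty$. \qed

\subsection{Proof of Theorem \ref{the:amkld}}\label{app:amkld}
We have $\mathrm{AMKLD}_n(h)=B(h)+R(h)/(2n)$, where $B(h)=\mathrm{KL}(f\|f_K)$ and
$R(h)=\int(f/f_K)\,r_h\,dy-1\ge0$. Lemma~\ref{lem:profile} supplies a bound on $f/f_K$,
its pointwise limit, and the $L^1$ limit of the rescaled $r_h$. Together they give, as
$h\to0$,
\begin{equation}\label{eq:R}
h^\beta R(h)\longrightarrow\int g(u)e^{-|u|^{2\alpha-2}/2}du
=3^{-1/(2\alpha-2)}c_\alpha=:c'_\alpha .
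\end{equation}

Next write $B(h)=\int f\,\psi(f_K/f)$, where now $\psi(v)=v-1-\log v$. For $h\le1$ the
ratio $f_K/f$ is bounded below. On its range we thus have $\psi(v)\le C(v-1)^2$ and
$\psi(v)\le v+C$. By the second bound, the region $|y|>\lambda_h$ contributes at most
$P(|X+hZ|>\lambda_h)+CP(|X|>\lambda_h)$. This is $o(h^4)$, since $X$ has all moments.

On $|y|\le\lambda_h$ we have $|hV'(y)|\le C$, and so $f(y+hv)\le f(y)e^{C|v|}$. The heat
equation gives
\[
\frac1{h^2}\left(\frac{f_K(y)}{f(y)}-1\right)
=\frac12\int_0^1\E\,\frac{f''(y+h\sqrt t\,Z)}{f(y)}\,dt .
\]
The function $f''/f=V'^2-V''$ is continuous and of polynomial growth. Hence the right
side is bounded by a fixed polynomial in $|y|$, and tends to $f''(y)/(2f(y))$. Since
$\psi(v)\sim(v-1)^2/2$ as $v\to1$, dominated convergence gives $B(h)\sim I_2h^4/8$, with
$0<I_2<\infty$.

Let $\varphi$ be the characteristic function of $f$. For every $\omega$ we have
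$\|f-f_K\|_1\ge|\varphi(\omega)|(1-e^{-h^2\omega^2/2})$. By Pinsker's inequality, $B$ is
therefore bounded away from zero on each set $\{h\ge\epsilon\}$. As
$\inf_h\mathrm{AMKLD}_n(h)\to0$, it follows that $h_n\to0$.

Along any vanishing sequence of bandwidths, \eqref{eq:R} and the expansion of $B$ show
that $\mathrm{AMKLD}_n(h)$ is asymptotic to
\[
A_n(h)=\frac{I_2h^4}8+\frac{c'_\alpha}{2nh^\beta}.
\]
This is minimized at $h_*=\{\beta c'_\alpha/(I_2n)\}^{1/(4+\beta)}$, so
$A_n(h_n)/A_n(h_*)\to1$. That ratio is a fixed continuous function of $h_n/h_*$, which
has its only minimum at $1$ and diverges at $0$ and $\infty$. Hence $h_n\sim h_*$.
Finally, $1/(4+\beta)=(\alpha-1)/(5\alpha-4)$. \qed

\end{document}
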